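# Consistency and Inconsistency of Sequential Tests for the Number of Regimes in Markov Regime Switching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of regimes is commonly chosen by testing $M$ against $M+1$ regimes until a test fails to reject. This procedure presumes that one more regime improves the fit of any model that has too few. This paper studies when it does, for autoregressions with switching intercepts, common lag coefficients, and distinct regimes. With normal errors and switching variances, every step is consistent if the parameter space is sufficiently wide. With a common unknown scale, the answer depends on whether the error law is self-decomposable. In models without lags, Student's $t$ and logistic errors again give consistency at every step on a sufficiently wide parameter space. For every smooth error density with thin, regular tails that is not self-decomposable, the test of one against $M$ regimes has asymptotic power zero on an open set of regime switching models. The normal law is a borderline case: three regimes can escape the test of one against two, and $2M$ regimes can escape the test of one against $M$.

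## 1 Introduction

Since Hamilton (1989), Markov regime switching models have been a standard description of business cycles, volatility, and changes in policy. The number of regimes is rarely known. A common way to choose it is to test one regime against two, then two against three, and to stop at the first test that does not reject. Kasahara and Shimotsu (2018) [KS hereafter] study the null distribution and local power of the likelihood ratio test (LRT) used in this procedure. They apply it to U.S. GDP growth, once with a common variance and once with switching variances.

A null distribution controls the risk of continuing too long, but not the risk of stopping too early. If the truth has $K$ regimes and $M+1<K$, both models under comparison are misspecified. The statistic then grows in proportion to the sample size only if the best $(M+1)$-regime approximation is strictly better than the best $M$-regime approximation. For finite mixtures without a shared parameter, this follows from convexity (Lindsay, 1983; Leroux, 1992). Serial dependence and shared parameters both destroy that convexity. To our knowledge, the question has not been settled for either specification used by KS.

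This paper settles it for both, and the answers are opposite. We consider models in which the intercept switches, the lag coefficients do not, the true transition probabilities are positive, and the true regimes have distinct parameters. With normal errors and switching variances, each additional regime strictly improves the limiting likelihood until the true number is reached. On a sufficiently wide parameter space, the probability of stopping early therefore tends to zero.

With a common scale, the outcome depends on the error law. If that law is self-decomposable and its driving Lévy measure has full support, as for Student's $t$ and the logistic law, every step is again consistent in models without lags. If a smooth density with thin, regular tails is not self-decomposable, the statistic for one against $M$ regimes equals zero with probability approaching one on an open set of alternatives. This happens for every $M$, so looking a fixed number of steps ahead is no remedy.

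The normal law is self-decomposable, but its driving Lévy measure is zero. With a common variance, the statistic for one against $M$ regimes stays bounded under certain $2M$-regime processes. For models without lags, we find the exact smallest number of regimes that can escape when $M\le4$ or $M$ is large. With a lag and any given trimming of the transition probabilities, there are also persistent, arbitrarily well separated regimes under which the statistic asymptotically has its null distribution.

Earlier work on testing concentrates on the null hypothesis and local alternatives (Hansen, 1992; Garcia, 1998; Cho and White, 2007; Carrasco et al., 2014; Qu and Zhuo, 2021). Rodriguez-Rondon and Dufour (2024) implement Monte Carlo versions of such tests. Carter and Steigerwald (2012) show that ignoring the serial dependence of the regimes can make a quasi-likelihood estimator inconsistent. The failures found here occur with the full Markov likelihood. Penalized order estimators (Rydén, 1995; Gassiat and Boucheron, 2003) compare each order with all the others, including the true one, and so do not face the present question.

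Our positive results start from the inequality behind the EM algorithm (Baum et al., 1970). It shows that splitting a regime gains at least as much as fitting a two-component mixture to the observations assigned to that regime. Self-decomposability enters because it makes an increase in the common scale an average of such splits. When it fails, a separating hyperplane produces the alternatives that the test misses. The normal examples use Gaussian quadrature, a familiar tool for mixtures (Lindsay, 1989; Wu and Yang, 2020), and moment-matching Markov chains (Farmer and Toda, 2017).

Section 2 gives the notation and assumptions. Section 3 treats switching variances, and Section 4 treats a common scale. Section 5 shows that the positive results need distinct regimes and lists the cases left open. Section 6 contains the proofs and auxiliary results.

## 2 Notation and assumptions

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\phi$ be the standard normal density and $Z$ a standard normal variable. Write $f_{\theta,\sigma}(y):=\sigma^{-1}f((y-\theta)/\sigma)$ and $\overline{\mathbf Y}_{t-1}:=(Y_{t-1},\ldots,Y_{t-s})'$, where $s\ge0$ is fixed. The $M$-regime model is
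$$
Y_t=\mu_{X_t}+\beta'\overline{\mathbf Y}_{t-1}+\sigma_{X_t}u_t. \tag{1}
$$
The errors $u_t$ are iid with known density $f$. They are independent of the stationary Markov chain $X_t\in\{1,\ldots,M\}$, whose transition matrix $\Pi=(p_{ij})$ has positive entries. The *common scale model* imposes $\sigma_1=\cdots=\sigma_M=\sigma$.

A *$K$-regime process* is a stationary solution of (1) with $K$ states, a stable lag polynomial, and pairwise distinct $(\mu_i,\sigma_i)$. Its parameter is denoted by $\vartheta^*$. The next assumption is maintained throughout.

**Assumption 1.** The density $f$ is positive, bounded, and continuously differentiable. For some $a>0$, we have $\int|y|^af<\infty$ and $|\log f(y)|+(1+|y|)|(\log f)'(y)|\le C(1+|y|^a)$.

Let $\ell_n(\vartheta)$ be the log-likelihood given $\overline{\mathbf Y}_0$, with the chain started from its stationary distribution. As in KS, estimation uses a compact set:
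$$
\Theta_M:=\{\vartheta:\ p_{ij}\ge\epsilon,\quad |\mu_i|,\ |\beta|,\ \sigma_i,\ 1/\sigma_i\le B\},\qquad 0<\epsilon<1/M .
$$
The test statistic is
$$
LR_n(M_0,M):=2\Big[\max_{\Theta_M}\ell_n-\max_{\Theta_{M_0}}\ell_n\Big].
$$
Given critical values $c_{n,M}$, the sequential estimator $\hat M$ is the first $M$ with $LR_n(M,M+1)\le c_{n,M}$.

By the ergodic theorem and exponential forgetting of the filter (Lemma 3), $n^{-1}\ell_n(\vartheta)$ converges almost surely to a continuous function $\mathcal L(\vartheta)\le\mathcal L(\vartheta^*)$, uniformly on $\Theta_M$. Define
$$
\mathcal L_M:=\sup\{\mathcal L(\vartheta):\ \vartheta\text{ is an $M$-regime parameter}\},
$$
with no bounds $\epsilon$ or $B$. This sequence is nondecreasing in $M$.

If $\mathcal L_M>\mathcal L_{M_0}$, then $LR_n(M_0,M)/n$ has a positive limit whenever $\epsilon$ is small enough and $B$ is large enough. We call such a parameter space *sufficiently wide*. The required width depends on the true process.

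## 3 Heteroscedastic normal distribution

Call $\psi(y)=\exp\{-(y-x)^2/b\}$, with $x\in\mathbb R$ and $b>0$, a *bump*. Define
$$
d_M:=\inf_{v,q}\ \sup_\psi\Big\{\mathbb E\,\psi\big(v_0Y_t+\cdots+v_sY_{t-s}\big)-\int\psi q\Big\},
$$
where $v$ ranges over unit vectors, $q$ over mixtures of $M$ normal densities, and $\psi$ over bumps.

**Proposition 1.** Suppose that $f=\phi$, that the fitted variances may switch, and that the data come from a $K$-regime process. Then, for every $M<K$,
$$
\mathcal L_{M+1}-\mathcal L_M\ge\frac{d_M^2}{4M}>0 .
$$

The proposition covers Model 2 of KS. The best $M$-regime approximation need not be unique or interior, and it need not exist. The true variances may all be equal, since only the fitted ones must be allowed to differ.

## 4 Models with a common scale

### 4.1 Self-decomposable distributions

Let $\hat f$ be the characteristic function of $f$. The law $f$ is *self-decomposable* if, for every $\tau>0$, there is a probability law $\rho_\tau$ with $\hat f(e^\tau\xi)=\hat f(\xi)\hat\rho_\tau(\xi)$. In words, a larger scale can be produced by adding independent noise.

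Such laws are infinitely divisible and unimodal, and
$$
\log\hat\rho_\tau(\xi)=\int_0^\tau\chi(e^r\xi)\,dr \tag{2}
$$
for a Lévy exponent $\chi$ (Sato, 1999, Sections 15, 17, and 53). We call the Lévy measure $\Lambda$ of $\chi$ the *driving Lévy measure*. If the Lévy density of $f$ is $k(y)/|y|$, then $\Lambda=|dk|$.

**Proposition 2.** Consider the common scale model with $s=0$. Suppose that $f$ is self-decomposable and that $\Lambda$ charges every open interval. If the data come from a $K$-regime process of this model, then $\mathcal L_{M+1}>\mathcal L_M$ for every $M<K$.

The hypothesis holds for the logistic law, where $k(y)=1/(e^{|y|}-1)$. It also holds for Student's $t$ with any fixed degrees of freedom, where $k$ is a mixture of functions $e^{-r|y|}$ (Grosswald, 1976; Halgreen, 1979).

**Corollary 1.** In the setting of Proposition 1 or 2, let the parameter space be sufficiently wide, and let $c_{n,M}=o_p(n)$ for $M<K$.

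(a) $\mathbb P(\hat M<K)\to0$.

(b) If the test of the true order has limiting rejection probability $\alpha$, then $\mathbb P(\hat M=K)\to1-\alpha$.

(c) If $c_{n,K}/\log n\to\infty$, then $\mathbb P(\hat M=K)\to1$.

### 4.2 Distributions that are not self-decomposable

**Assumption 2.** The function $\log f$ is infinitely differentiable, and it and each of its derivatives grow at most polynomially. All moments of $f$ are finite, and $y^2f(y)$ is eventually monotone in each tail.

**Proposition 3.** Consider the common scale model. Suppose that $f$ satisfies Assumption 2 and is not self-decomposable. For every $M\ge2$ and every stable $\beta^0$, there exist $K>M$ and a $K$-regime process $\vartheta^*$ with lag coefficient $\beta^0$ such that:

(a) $\mathcal L_1=\mathcal L_2=\cdots=\mathcal L_M<\mathcal L_K$.

(b) For every $\epsilon$ and every $B>\max\{1,|\beta^0|\}$, there is an open neighborhood of $\vartheta^*$ in the $K$-regime parameter space at every point of which
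$$
\mathbb P\big(LR_n(1,M)=0\big)\to1 .
$$

**Remark 1.** An infinitely divisible law with Gaussian or lighter tails is normal (Sato, 1999, Theorem 26.1). Proposition 3 therefore applies when $f$ is any finite normal mixture that is not itself normal, such as a contaminated normal. It also applies to $f(y)\propto e^{-y^4}$.

**Remark 2.** The process $\vartheta^*$ does not depend on $(\epsilon,B)$. The failure thus persists when the bounds are wide enough to contain the true parameter. On the neighborhood in (b), the test has asymptotic power zero for any nonnegative critical values.

### 4.3 Homoscedastic normal distribution

The normal law has $\Lambda=0$, so neither Proposition 2 nor Proposition 3 applies. There is an integer $\overline M$, given by Lemma 6, for which the following holds.

**Proposition 4.** Consider the common scale model with $f=\phi$, and let $M\ge2$.

(a) For every stable $\beta^0$, there is a $2M$-regime process with lag coefficient $\beta^0$ such that $\mathcal L_1=\mathcal L_M$. Under this process, $LR_n(1,M)=O_p(1)$ for every $\epsilon$ and every $B>\max\{1,|\beta^0|\}$. The same holds with $2M-1$ regimes if $M$ is even and either $M\le4$ or $M\ge\overline M$.

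(b) Let $s=0$, and suppose that $M\le4$ or $M\ge\overline M$. The smallest $K\ge2$ for which some $K$-regime process has $\mathcal L_1=\mathcal L_M$ is $2M-1$ if $M$ is even and $2M$ if $M$ is odd.

(c) Let $s=0$ and $K\ge2$. The $K$-regime parameters with $\mathcal L_1=\mathcal L_2$ form a Lebesgue null set.

For $M=2$, the example draws the intercept independently each period from $\{-\sqrt3\delta,0,\sqrt3\delta\}$ with probabilities $(1/6,2/3,1/6)$. The error variance is $1-\delta^2$, where $\delta>0$ is small and fixed. This is a three-regime version of Model 1 of KS. If $c_{n,1}\to\infty$, the sequential procedure selects one regime with probability approaching one. So does the rule that stops at the first local minimum of the BIC.

The next proposition shows that undetected regimes need be neither close together nor serially independent.

**Proposition 5.** Consider the common scale model with $f=\phi$ and $s\ge1$. Fix $M\ge2$, $\epsilon$, and $\varrho\in(0,1)$. There is a stationary Markov chain $U_t$ on more than $M$ real values, with positive transition probabilities and autocorrelations $\varrho^j$, that has the following property. For any $\sigma\in(0,1)$, let
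$$
Y_t=\{(1-\sigma^2)(1-\sigma^2\varrho^2)\}^{1/2}\,U_t+\sigma^2\varrho Y_{t-1}+\sigma u_t. \tag{3}
$$
Then, for every $B>1$, the bounded Lipschitz distance between the laws of $LR_n(1,M)$ under (3) and under the one-regime model $Y_t=\varrho Y_{t-1}+u_t$ tends to zero.

**Remark 3.** The chain does not depend on $\sigma$. When $\sigma$ is small, the regime can be read from the data with almost no error, and yet the statistic behaves as if there were no regimes. Unlike the examples in Propositions 3 and 4, this one depends on $\epsilon$, and its transition probabilities may be smaller than $\epsilon$.

## 5 Regimes with equal densities

Models of duration dependence use several states with the same density. Without distinct regimes, the strict inequalities in Propositions 1 and 2 can fail at any step after the first.

**Proposition 6.** Let $s=0$, and let $f_1,\ldots,f_{M_0}$ be $M_0\ge2$ distinct regime densities of either version of (1). For every $M>M_0$, there is a process $\vartheta^*$ of the form (1), each of whose states has one of these densities, such that $\mathcal L_{M_0}=\mathcal L_M<\mathcal L(\vartheta^*)$.

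The following cases remain open:

- switching lag coefficients, and Proposition 2 with lags;
- non-normal self-decomposable laws whose driving Lévy measure lacks full support;
- the later steps of the homoscedastic normal model with distinct regimes;
- the exact threshold in Proposition 4(b) for $4<M<\overline M$.

## 6 Appendix

We repeatedly use the inequality
$$
\log x\le x-1-(\sqrt x-1)^2. \tag{4}
$$
Let $H_r$ be the monic Hermite polynomials for $\phi$, and put $b_r(\nu):=\int H_r\,d\nu$.

For real $\tau$, the $J$ zeros of $H_J-\tau H_{J-1}$ carry a probability measure $\gamma_{J,\tau}$ whose moments up to order $2J-2$ are standard normal. The Gauss quadrature $\gamma_J:=\gamma_{J,0}$ also matches order $2J-1$, and $b_{2J}(\gamma_J)=-J!$ (Szegő, 1975, Chapter III).

### 6.1 Proofs of the propositions and the corollary

**Proof of Proposition 1.** Fix an $M$-regime parameter $\vartheta$ and a bump $\psi$. With $p$, $f_m$, and $\omega_m$ as in Lemma 1, put
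$$
\pi_m:=\int\omega_mp,\qquad \bar\psi_m:=\int\psi f_m,\qquad D_m:=\int(\psi-\bar\psi_m)\,\omega_mp .
$$
The product $f_m\psi$ is proportional to a normal density. Hence $h_m:=f_m\{1+w(\psi-\bar\psi_m)\}$ is a mixture of two normal densities for $0<w\le1/2$.

If $D_m>0$, take $w=D_m/(2\pi_m)$ and leave the other regimes unchanged. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Lemma 1 gives
$$
\mathcal L_{M+1}-\mathcal L(\vartheta)\ge wD_m-w^2\pi_m=\frac{D_m^2}{4\pi_m}.
$$
Because $\sum_m\sqrt{\pi_m}\le\sqrt M$, the mixture $q:=\sum_m\pi_mf_m$ satisfies
$$
\int\psi(p-q)=\sum_mD_m\le\{4M(\mathcal L_{M+1}-\mathcal L(\vartheta))\}^{1/2}.
$$
Bumps and normal mixtures are closed under rescaling, so the supremum of the left side over $\psi$ is at least $d_M$. Taking the supremum of $\mathcal L(\vartheta)$ proves the first inequality.

Suppose that $d_M=0$. Along a minimizing subsequence, $v$ converges. Also $q$ converges vaguely to a measure $\bar q$ of mass at most one, consisting of at most $M$ possibly degenerate normal components. Then
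$$
\mathbb E\psi\Big(\sum_jv_jY_{t-j}\Big)\le\int\psi\,d\bar q
$$
for every bump. Integrating over the center of the bump forces equality. Hence $\bar q$ is the law of $\sum_jv_jY_{t-j}$, which contradicts Lemma 2. ∎

**Proof of Proposition 2.** Suppose that $\mathcal L_{M+1}=\mathcal L_M$, and choose $\vartheta_k$ with $\mathcal L(\vartheta_k)\to\mathcal L_M$. Let $f_{km}$ be its regime densities and $\omega_{km}$ the weights in Lemma 1. Here $p$ is the marginal density of $Y_t$. Put $Q_k(h):=\sum_m\int\omega_{km}p\log h_m$. For every $h$ allowed in Lemma 1,
$$
Q_k(h)\le Q_k(f_k)+o(1). \tag{5}
$$

*Step 1: passing to the limit.* Along a subsequence, $\omega_{km}\to\omega_m$ in the weak-star topology of $L^\infty$. Then $Q_k(h)\to Q(h):=\sum_m\int\omega_mp\log h_m$, so $Q_k(f_k)$ is bounded below.

We also have $Q_k(f_k)\le\int p\log\sum_mf_{km}$. If the scale $\sigma_k$ tended to $0$ or $\infty$, the density $M^{-1}\sum_mf_{km}$ would become singular with respect to $p$, and this bound would tend to $-\infty$. We may therefore assume that $\sigma_k$ converges, and we rescale the data so that the limit is one.

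The functions $\log f_{km}$ are now bounded above. If $|\mu_{km}|\to\infty$, the lower bound on $Q_k(f_k)$ forces $\omega_m=0$. Discard these indices, and let $f_m$ be the limit of $f_{km}$ for the others. By (5), the vector $(f_m)$ maximizes $Q$ among all allowed $h$.

*Step 2: first-order conditions.* Put $\pi_m:=\int\omega_mp$ and $r_m:=\omega_mp/f_m$. Take $h_m=(1-w)f_m+wf_m(\cdot-\theta)$ and let $w\downarrow0$. Monotone convergence gives
$$
G_m(\theta):=\int f_m(y-\theta)\,r_m(y)\,dy\le\pi_m\qquad\text{for all }\theta. \tag{6}
$$
In particular, the integrals of $r_m$ over unit intervals are bounded. Since $f$ is continuous and unimodal, $G_m$ is continuous.

Next, change the common scale to $e^\tau$. The derivative of $Q$ in $\tau$ vanishes at zero, so $Q$ changes by $o(\tau)$. The new densities are $f_m*\rho_\tau$. Hence $\log x\le x-1$ gives
$$
0\le\sum_m\int(\pi_m-G_m)\,d\rho_\tau\le o(\tau).
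$$
By (2), $(\hat\rho_\tau-1)/\tau\to\chi$. Therefore $\rho_\tau/\tau\to\Lambda$ vaguely away from the origin (Sato, 1999, Theorem 8.7). By (6) and the full support of $\Lambda$, we get $G_m\equiv\pi_m$.

*Step 3: identification.* Convolve $r_m-\pi_m$ with any continuous function of compact support. The result is bounded and is annihilated by every translate of $f$. Infinite divisibility implies that $\hat f$ has no zeros, so these translates span a dense subspace of $L^1$ by Wiener's theorem. Thus $r_m=\pi_m$ almost everywhere, and $p=\sum_m\pi_mf_m$.

Suppose that the fitted and true scales differ. Canceling $\hat f$ shows that one finite mixing measure is the convolution of the other with a rescaled $\rho_\tau$. This is impossible, because a nondegenerate infinitely divisible law has unbounded support. The scales therefore agree, and so do the mixing measures. Hence $M\ge K$. ∎

**Proof of Corollary 1.** For each $M<K$, the ratio $LR_n(M,M+1)/n$ has a positive limit. This gives (a) and (b).

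For (c), Assumption 1 gives $\sup_{\Theta_{K+1}}|\nabla\ell_n|=O_p(n)$. An $n^{-2}$-net of $\Theta_{K+1}$ has at most $n^C$ points. At each point, the likelihood ratio against the true conditional density has mean one. The true conditional log-density differs from $\ell_n(\vartheta^*)$ by a bounded amount, and $\vartheta^*\in\Theta_K$. Markov's inequality therefore gives $LR_n(K,K+1)\le C\log n$ with probability approaching one. ∎

**Proof of Proposition 3.** Let $\psi$ be the function in Lemma 4. Put $\Psi(\theta,\sigma):=\int\psi f_{\theta,\sigma}$ and $\varsigma:=|\sigma-1|\wedge1$. The function $\Psi$ is smooth, and it vanishes together with its gradient at $(0,1)$. Since $\|f_{\theta,\sigma}-f_{\theta,1}\|_1\le C\varsigma$, it follows that
$$
|\Psi(\theta,\sigma)-\Psi(\theta,1)|\le C\varsigma\{(|\theta|\wedge1)+\varsigma\}.
$$
Consequently, for some $C_0$ and all $(\theta,\sigma)$,
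$$
\Psi(\theta,\sigma)\le C_0\varsigma^2-(\theta^2\wedge1)/4. \tag{7}
$$

*Step 1: a lower bound on distances.* For $q=\sum_{i\le M}w_if_{\theta_i,\sigma}$, let $m(q):=\sum_iw_i(\theta_i^2\wedge1)$. We claim that there are $A,c_1>0$ such that
$$
m(q)\le32C_0\varsigma^2\quad\Longrightarrow\quad\int_{-A}^A(\sqrt q-\sqrt f)^2\ge c_1\varsigma^2. \tag{8}
$$
Let $\dot f:=\partial_\sigma f_{0,\sigma}|_{\sigma=1}$. For small $\varsigma$, a Taylor expansion in $L^1$ gives $q-f=(\sigma-1)\dot f+bf'+O(\varsigma^2)$ for some $b$. The functions $\dot f$ and $f'$ are linearly independent on a long enough interval. This proves (8) for small $\varsigma$.

If (8) failed for $\varsigma$ bounded away from zero, compactness would express $f$ as a finite mixture of densities $f_{\theta_i,\sigma}$ with $\sigma\ne1$. Comparing variances excludes $\sigma>1$. If $\sigma<1$, iterating the representation shows that $f$ has compact support, which is false. This proves (8).

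Fix $\delta>0$ with $\delta\le c_1/(8C_0)$ and $\delta\sup|\psi|\le1/4$. Suppose that a density $p$ satisfies $p\ge f/2$ on $[-A,A]$ and, for all $(\theta,\sigma)$,
$$
G_p(\theta,\sigma):=\int\frac pf\,f_{\theta,\sigma}-1\le\delta\{2C_0\varsigma^2-(\theta^2\wedge1)/8\}. \tag{9}
$$
Then (4), (8), and (9) give
$$
\int p\log(q/f)\le\sum_iw_iG_p(\theta_i,\sigma)-\frac12\int_{-A}^A(\sqrt q-\sqrt f)^2\le-c\{m(q)+\varsigma^2\}. \tag{10}
$$
The density $p_0:=f(1+\delta\psi)$ meets both requirements. We now replace it by a finite mixture.

*Step 2: approximation.* Let $p_1$ be a continuous density between $f/2$ and $2f$. Cut it off continuously to $[-A',A']$, renormalize, and convolve with $f_{0,\sigma}$. Then replace the convolution integral by a Riemann sum.

For large $A'$, monotonicity of $y^2f(y)$ gives $f_{\theta,\sigma}(y)\le4\sigma f(y)$ whenever $|\theta|\le A'$, $|y|\ge2A'$, and $\sigma\le1/2$. On $[-2A',2A']$, the approximation to the renormalized cutoff is uniform. Given $\eta>0$, we thus obtain, for every sufficiently small $\sigma$, a finite mixture that is at most $p_1+\eta f$ and is within $\eta$ of $p_1$ on any prescribed compact set.

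The functions $f$, $f'$, and $\dot f$ are linearly independent. Hence there are three arbitrarily small, compactly supported perturbations $p_1$ of $p_0$ whose gradients $\nabla G_{p_1}(0,1)$ surround the origin. Approximate all three with one value of $\sigma$, closely enough that the gradients still surround the origin. A convex combination then has gradient zero.

This yields finite mixtures $p_k$ with
$$
\nabla G_{p_k}(0,1)=0,\qquad p_k\le p_0+o(1)f,\qquad p_k\to p_0\ \text{locally uniformly}.
$$
Therefore $G_{p_k}\le\delta\Psi+o(1)$ uniformly. By dominated convergence, the second derivatives of $G_{p_k}$ converge uniformly near $(0,1)$. The margin between (7) and (9) shows that $p:=p_k$ satisfies (9), and hence (10), for large $k$.

*Step 3: part (a).* Let $\vartheta^*$ have independent regimes, with $e_t:=Y_t-\beta^{0\prime}\overline{\mathbf Y}_{t-1}$ iid with density $p$. Let $\Delta:=(\mu_1,\ldots,\mu_M,\beta-\beta^0,\sigma-1)$.

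Under any $M$-regime parameter, the predictive density of $e_t$ is a mixture $q$ with $\theta_i=\mu_i+(\beta-\beta^0)'\overline{\mathbf Y}_{t-1}$. Its weights are positive and depend only on the past. Applying (10) conditionally gives $\mathcal L(\vartheta)\le\int p\log f$, with equality only when $\Delta=0$. By (9), $p\ne f$, so $\mathcal L_K=\int p\log p$ is strictly larger. This proves (a).

*Step 4: part (b).* Let $\pi$ be the stationary distribution of $\Pi$, and write $\mu_i=\bar\mu+\lambda_i$ with $\sum_i\pi_i\lambda_i=0$. Where all intercepts are equal, $\ell_n$ is the one-regime log-likelihood, and its derivative in the direction $\lambda$ is zero for every sample.

At $\Delta=0$, the second derivative in that direction is
$$
\sum_t\Big(\sum_i\pi_i\lambda_i^2\Big)\frac{f''}{f}(e_t)+\sum_{t\ne t'}\operatorname{cov}_\Pi(\lambda_{X_t},\lambda_{X_{t'}})\,\frac{f'}{f}(e_t)\,\frac{f'}{f}(e_{t'}).
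$$
For $M=2$, this is the generalized score in KS. By (9), $\int pf'/f=0$ and $\int pf''/f<0$. The corresponding second derivative of $\mathcal L$ is thus at most $-c|\lambda|^2$, uniformly in $\Pi$.

By Lemma 3, $\mathcal L$ and its second derivatives are jointly continuous in $\vartheta$ and the true parameter. They are also the uniform limits of their sample versions. Hence there is an $\eta>0$ such that, for every true parameter near $\vartheta^*$, the following hold with probability approaching one:

- every maximizer of $\ell_n$ lies in $\{\max_j|\Delta_j|<\eta\}$;
- on that set, $\ell_n$ is concave in the directions $\lambda$.

On this event, setting $\lambda=0$ does not reduce the likelihood, so $LR_n(1,M)=0$. ∎

**Proof of Proposition 4.** For (a), let $e_t=Y_t-\beta^{0\prime}\overline{\mathbf Y}_{t-1}$ be iid with the density $p$ of Lemma 5. Lemma 6 supplies the sign condition when $K=2M-1$. Apply Lemma 5 conditionally on the past, as in Step 3 above. This gives $\mathcal L_M=\mathcal L_1$ and verifies the hypothesis of Lemma 7(b) with $R=\mathbb P$.

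For (b), standardize the marginal of a $K$-regime process. Then $Y=\delta U+\sqrt{1-\delta^2}Z$, where $U$ has $K$ atoms $x_i$, mean zero, and variance one. We have $\mathbb EH_r(Y)=\delta^r\,\mathbb EH_r(U)$.

Let $r\ge3$ be the first positive index at which this mean is nonzero. The monic polynomial $\prod_i(x-x_i)^2$ has mean zero under $U$ and positive mean under $Z$. Hence $r\le2K$.

Suppose that $r$ is odd or that $\mathbb EH_r(Y)>0$. Then $\mathbb Ee^{\theta Y-\theta^2/2}>1$ for some small $\theta$. Adding a rare independent regime with mean $\theta$ gives $\mathcal L_2>\mathcal L_1$. The case $r=3$ proves (c), because the third central moment is a nonzero analytic function of the parameter.

In the remaining case, $r=2k$ with $k\le K$, and $\mathbb EH_{2k}(Y)<0$. If $K$ is below the stated threshold, Lemma 6 provides a law $\nu$ with at most $M$ atoms, $b_1(\nu)=\cdots=b_k(\nu)=0$, and $b_{2k}(\nu)<0$.

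Let $q_\lambda$ be the density of $\lambda V+\sqrt{1-\lambda^2}Z$, where $V\sim\nu$. Then $q_\lambda/\phi=1+\sum_{j>k}\lambda^jb_j(\nu)H_j/j!$. The derivatives of $\log q_\lambda$ in $\lambda$ are polynomially bounded in $y$, so
$$
\mathbb E\log\frac{q_\lambda(Y)}{\phi(Y)}=\frac{\lambda^{2k}\,b_{2k}(\nu)\,\mathbb EH_{2k}(Y)}{(2k)!}+O(\lambda^{2k+1}).
$$
This is positive for small $\lambda$, and thus $\mathcal L_M>\mathcal L_1$. Part (a) shows that the threshold is attained. ∎

**Proof of Proposition 5.** Fix an integer $k>M$. Let $V\sim\gamma_{k+1}$, and choose $A$ with $\varrho A+\max|V|\le A$. For $|x|\le A$, the first $k$ moments of $\varrho x+V$ form an interior point of the convex hull of $\{(y,\ldots,y^k):|y|\le A\}$. Indeed, no nonzero polynomial of degree at most $k$ vanishes at $k+1$ points.

By compactness, the same holds for all such $x$ when $y$ is restricted to a fine finite grid. There is therefore a chain $U_t$ on that grid, with positive transition probabilities, whose first $k$ conditional moments are those of $\varrho U_{t-1}+Z$. Its joint moments up to degree $k$ are those of a Gaussian AR(1) process.

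For $|z|=1$,
$$
(1-\sigma^2)(1-\sigma^2\varrho^2)+\sigma^2|1-\varrho z|^2=|1-\sigma^2\varrho z|^2 .
$$
Hence (3) has the same joint moments up to degree $k$ as the law $R$ of $Y_t=\varrho Y_{t-1}+u_t$.

Use the notation of Lemma 7. By (4), $\mathbb E_Rl_t\le-h^2$. Parts (a) and (c) of that lemma then give $\mathbb El_t\le-h^2/2$ for $|\Delta|\le\eta$ and large $k$. Here $\eta$ does not depend on $k$ or on the true $\sigma$. It remains to show that, for large $k$, we have $\mathbb El_t<0$ whenever $|\Delta|\ge\eta$, with no bound $B$ imposed.

Otherwise, there are processes (3) with $k\to\infty$ and fitted parameters $\vartheta_k$ with $|\Delta_k|\ge\eta$ and $\mathbb El_t(\vartheta_k)\ge0$. Their finite-dimensional laws converge to those of $R$. In terms of the fitted parameters,
$$
l_t\le\frac{e_t^2}{2}-\log\sigma-\frac{\min_i(Y_t-\beta'\overline{\mathbf Y}_{t-1}-\mu_i)^2}{2\sigma^2}.
$$
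Because the limit law is a nondegenerate Gaussian, the mean of the last numerator is at least $c(1+|\beta|^2+\min_i\mu_i^2)$ for large $k$. So $\beta$, $\log\sigma$, and $\min_i|\mu_i|$ stay bounded.

Pass to a limit $\vartheta$, assigning density zero to any regime whose intercept diverges. The finite-memory versions of $l_t$ in Lemma 3 are jointly continuous, are bounded above by $C+e_t^2/2$, and approximate $l_t$ uniformly. Therefore $\mathbb E_Rl_t(\vartheta)\ge0$. Since $\mathbb E_Re^{l_t}\le1$, we get $l_t(\vartheta)=0$ almost surely. All predictive weights are at least $\epsilon$, so $\Delta=0$, a contradiction. Lemma 7(c) now gives the result. ∎

**Proof of Proposition 6.** Let $q_0:=M_0^{-1}\sum_mf_m$. Let $B_1,\ldots,B_{M_0}$ be $M\times M$ matrices of indeterminates. To each word $w\in\{1,\ldots,M_0\}^L$, attach the list of products $B_{w_i}\cdots B_{w_j}$ for $i\le j$.

The entries of these products are polynomials of degree at most $L$ in $M_0M^2$ variables. The lists thus lie in a space of dimension at most $L^C$. By Carathéodory's theorem, some law $\nu$ on at most $L^C+1$ words gives them the same mean as the uniform law on words. This is a counting form of the existence of polynomial identities for matrices (Amitsur and Levitzki, 1950).

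Let the states be the pairs $(w,j)$, with $w$ in the support of $\nu$ and $1\le j\le L$. State $(w,j)$ has density $f_{w_j}$. The chain reads through its word and then draws a new word from $\nu$. With probability $\eta$ in each period, it instead jumps to a fresh word at a uniform position. All transition probabilities are then positive.

Condition on the jump times and landing positions. The sample then consists of independent stretches, each generated by a subword. Hence the marginal density is $q_0$, and every $q_0$-integrable $M\times M$ matrix function $F$ satisfies
$$
\mathbb E\,F(Y_1)\cdots F(Y_n)=\Big(\int Fq_0\Big)^n .
$$
Take $F=\operatorname{diag}(f_{\mu_i,\sigma_i}/q_0)\,\Pi$. Every $M$-regime likelihood ratio against $\prod_tq_0(Y_t)$ then has mean one. Jensen's inequality gives $\mathcal L_M=\mathcal L_{M_0}=\int q_0\log q_0$.

The entropy rate $\mathcal H$ of the chain is arbitrarily small when $L$ is large and $\eta$ is then small. Keeping only the true regime path in the likelihood gives
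$$
\mathcal L(\vartheta^*)\ge M_0^{-1}\sum_m\int f_m\log f_m-\mathcal H .
$$
For small $\mathcal H$, this exceeds $\int q_0\log q_0$. ∎

### 6.2 Auxiliary results

#### 6.2.1 Splitting a regime

**Lemma 1.** Let $\vartheta$ be an $M$-regime parameter, let $f_m:=f_{\mu_m,\sigma_m}$, and let $p$ be the true density of $e_t:=Y_t-\beta'\overline{\mathbf Y}_{t-1}$. There are functions $\omega_m\ge0$ with $\sum_m\omega_m=1$ such that
$$
\mathcal L_{M+1}-\mathcal L(\vartheta)\ge\sum_m\int\omega_mp\log(h_m/f_m).
$$
This holds whenever each $h_m$ is a regime density, except that one may be a mixture of two. In the common scale model, all components of the $h_m$ must share one scale.

*Proof.* Keep $\Pi$ and $\beta$, and replace each $f_m$ by $h_m$. Splitting the state that carries the mixture gives an $(M+1)$-regime parameter $\vartheta'$. By Jensen's inequality,
$$
\ell_n(\vartheta')-\ell_n(\vartheta)=\log\mathbb E_\vartheta\Big[\prod_t\frac{h_{X_t}(e_t)}{f_{X_t}(e_t)}\,\Big|\,\text{data}\Big]\ge\sum_{t,m}\mathbb P_\vartheta(X_t=m\mid\text{data})\log\frac{h_m(e_t)}{f_m(e_t)}.
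$$
The smoothing probabilities differ from their doubly infinite versions by at most $C(\rho^t+\rho^{n-t})$ for some $\rho<1$ (Douc et al., 2004; KS, Lemma 11). Divide by $n$, take true expectations, and set
$$
\omega_m(y):=\mathbb E\big[\mathbb P_\vartheta(X_0=m\mid\mathbf Y_{-\infty}^\infty)\,\big|\,e_0=y\big].\qquad∎
$$

**Lemma 2.** Under a $K$-regime process with normal errors, no nontrivial finite linear combination of the $Y_t$ is a mixture of fewer than $K$ normal laws.

*Proof.* Write the combination as $\sum_{j\ge0}a_j(\mu_{X_{-j}}+\sigma_{X_{-j}}u_{-j})$, where the $a_j$ decay exponentially and are not all zero.

If only finitely many $a_j$ are nonzero, the law is a finite normal mixture. Varying the regime at one lag with $a_j\ne0$ produces $K$ distinct components. Finite normal mixtures are identifiable (Teicher, 1963), which proves the claim in this case.

Suppose that infinitely many $a_j$ are nonzero and that $K\ge2$. Put $\kappa_i(x):=\mu_ix+\sigma_i^2x^2/2$. The moment generating function is
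$$
F(\xi)=\mathbb E\exp\sum_j\kappa_{X_{-j}}(a_j\xi).
$$
For $|x|\ge x_0$, one regime maximizes $\kappa_i(x)$. It depends only on the sign of $x$, and its margin tends to infinity with $|x|$. Let $i_j$ be that regime for the sign of $a_j$, and put
$$
\kappa(\xi):=\sum_j\kappa_{i_j}(a_j\xi),\qquad S(\xi):=\sum_j|a_j\xi|\,\mathbb I\{|a_j\xi|\le x_0\}=O(\log\xi).
$$
The function $\kappa$ is a quadratic polynomial without constant term. For every fixed $J$, as $\xi\to\infty$,
$$
\xi^{-C}\le F(\xi)e^{-\kappa(\xi)}\le e^{CS(\xi)}\big\{(\max_{i,i'}p_{ii'})^{J-1}+o(1)\big\}.
$$
The lower bound follows by requiring $X_{-j}=i_j$ for $j\le C\log\xi$. The upper bound uses the first $J$ lags with $a_j\ne0$.

For a finite normal mixture, $F$ is asymptotic to a positive constant times the exponential of a quadratic without constant term. The bounds force this quadratic to be $\kappa$. On the other hand,
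$$
\int_0^TS(e^x)\,dx\le\sum_j\min\{x_0,|a_j|e^T\}=O(T),
$$
so $S$ is bounded along some sequence $\xi\to\infty$. Since $J$ is arbitrary, $Fe^{-\kappa}\to0$ along this sequence, a contradiction. ∎

#### 6.2.2 Smoothness of the filter

Let $z_{ti}$ be the log-density of $Y_t$ in regime $i$. Let $l_t^{(j)}$ be the log predictive density of $Y_t$ when the filter starts from the stationary distribution at time $t-j$. The following complex contraction argument is in the spirit of Han and Marcus (2006).

**Lemma 3.** There are $c>0$ and $\rho<1$, depending on $M$ and $\epsilon$, with the following property. For $j\ge1$, the difference $l_t^{(j)}-l_t^{(j-1)}$ is holomorphic in $(z,\Pi)$ and bounded by $C\rho^j$ on the set where all $|\operatorname{Im}z_{t'i}|<c$ and $\Pi$ is within $c$ of a stochastic matrix with entries at least $\epsilon$.

*Proof.* Modulo constants, the log predictive probabilities satisfy $\zeta_{t+1}=\Gamma(\zeta_t+z_t)$, where $\Gamma_k(\zeta):=\log\sum_ie^{\zeta_i}p_{ik}$.

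For real arguments, every row of the Jacobian of $\Gamma$ is a probability vector that dominates $\epsilon(e^{\zeta_i}/\sum_{i'}e^{\zeta_{i'}})_i$. Thus $\Gamma$ contracts the seminorm $\max_{i,i'}|\zeta_i-\zeta_{i'}|$ by the factor $1-\epsilon$. In a thin complex strip, the rows still sum to one and change little in $\ell^1$, so the factor is at most $1-\epsilon/2$.

For small $c$, comparison with the real recursion shows that the complex recursion stays in that strip. The two filters start a bounded distance apart, and the bound follows. ∎

By Cauchy's estimates, the derivatives of these differences in $(z,\Pi)$ are also $O(\rho^j)$. Under Assumption 2, the chain rule then bounds each derivative of $\lim_jl_t^{(j)}$ in $\vartheta$ by
$$
C\sum_j\rho_1^j(1+|Y_{t-j}|)^C,\qquad\rho_1<1,
$$
uniformly on $\Theta_M$. The finite-memory derivatives converge geometrically. This gives the continuity and the uniform laws of large numbers used above.

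#### 6.2.3 A separating function

**Lemma 4.** Suppose that $f$ satisfies Assumption 2 and is not self-decomposable. Let $\dot f:=\partial_\sigma f_{0,\sigma}|_{\sigma=1}$. There is a bounded continuous $\psi$ such that
$$
\int\psi f=\int\psi f'=\int\psi\dot f=0,\qquad\int\psi f_{\theta,1}\le-\frac{\theta^2}{1+\theta^2}\quad\text{for all }\theta .
$$

*Proof.* Consider signed measures on $\mathbb R\cup\{\infty\}$ with the weak-star topology. Define
$$
\kappa_\theta:=\frac{1+\theta^2}{\theta^2}\Big(f_{\theta,1}-f+\frac{\theta}{1+\theta^2}f'\Big),\qqu\kappa_0:=\frac{f''}{2},\qquad\kappa_\infty:=\delta_\infty-f .
$$
This curve is continuous on a compact set. Its averages $\int\kappa_\theta\,\nu(d\theta)$ over probability measures $\nu$ therefore form a compact convex set. If that set is disjoint from the span of $f$, $f'$, and $\dot f$, strict separation gives a continuous $\psi$ that annihilates the span and has $\int\psi\,d\kappa_\theta\le-1$. This is the required function.

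Otherwise, $\int\kappa_\theta\,d\nu=a_0f+a_1f'+a_2\dot f$ for some $\nu$. Comparing masses at infinity and total masses gives $\nu(\{\infty\})=0$ and $a_0=0$. Fourier transformation yields
$$
\chi(\xi)\hat f(\xi)=a_2\,\xi\,\frac{d\hat f(\xi)}{d\xi},
$$
where $\chi$ is a Lévy exponent with $\operatorname{Re}\chi(\xi)<0$ for small $\xi\ne0$. Thus $a_2\ne0$, and $|\hat f|\le1$ forces $a_2>0$.

Solving this equation on each half-line gives
$$
\hat f(e^\tau\xi)=\hat f(\xi)\exp\Big\{a_2^{-1}\int_0^\tau\chi(e^r\xi)\,dr\Big\}.
$$
The last factor is a characteristic function. Hence $f$ is self-decomposable, a contradiction. ∎

#### 6.2.4 Gaussian quadrature

**Lemma 5.** Let $K=2M$, or let $K=2M-1$ and $b_{2K}(\gamma_M)>0$. Let $p$ be the density of $\delta U+\sqrt{1-\delta^2}Z$, where $U\sim\gamma_K$. If $\delta>0$ is small enough, every mixture $q$ of $M$ normal densities with a common variance satisfies
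$$
\int p\log(q/\phi)\le-\frac{h^2}{2},\qquad h^2:=\int p\big(\sqrt{q/\phi}-1\big)^2 .
$$

*Proof.* Write $q=\sum_iw_iN(\theta_i,1-v)$ with $v<1$. By (4), it suffices to show that $D:=\int pq/\phi-1\le h^2/2$.

*Step 1: an upper bound on $D$.* Gaussian integration gives $D=\sum_iw_i\Psi(\delta\theta_i,\delta^2v)$, where
$$
\Psi(x,u):=\int\frac{\phi_{x,\sqrt{1-u}}}{\phi}\,d\gamma_K-1 .
$$
The error formula for Gauss quadrature shows that
$$
\Psi(x,0)=e^{-x^2/2}\int e^{xy}\,\gamma_K(dy)-1<0\qquad\text{for }x\ne0 .
$$
For $u<0$, $\Psi(\cdot,u)$ is an average of translates of $\Psi(\cdot,0)$. Hence $D\le0$ when $v\le0$, and we may assume that $v>0$.

Near the origin, Mehler's formula gives
$$
\Psi(x,u)=-\frac{K!}{(2K)!}\,u^KH_{2K}(x/\sqrt u)+O\big((|x|+\sqrt u)^{2K+1}\big). \tag{11}
$$
Also $\Psi\to-1$ as $|x|\to\infty$, uniformly for small $u$. For small $u>0$, it follows that $\Psi(x,u)\le0$ when $|x|\ge C\sqrt u$, and that $\Psi\le Cu^K$ everywhere. Thus
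$$
D\le C\delta^{2K}v^K. \tag{12}
$$

*Step 2: a lower bound on $h$.* For $\delta\le1/2$, we have $p\ge c\phi^2$. The Cauchy–Schwarz inequality then gives $\|q\phi-\phi^2\|_1\le Ch$.

The function $2\sqrt\pi\phi^2$ is the density of $N(0,1/2)$. Similarly, $2\sqrt\pi q\phi=\nu*N(0,1/2-v')$, where $v':=v/(4-2v)$. Here $\nu$ has atoms $x_i:=\theta_i/(2-v)$ with masses $w_i(1-v/2)^{-1/2}e^{-\theta_i^2/(4-2v)}$.

Deconvolving a trigonometric polynomial $T$ of degree at most $2M$ multiplies its coefficients by bounded factors. Hence, if $|T|\le1$,
$$
\Big|\int T\,d\nu-\mathbb E\,T(\sqrt{v'}Z)\Big|\le Ch. \tag{13}
$$
Take $T(x)=\prod_i\sin^2(x-x_i)$, so that the integral vanishes. With probability at least one half, $\sqrt{v'}Z$ is at distance at least $c\sqrt v$ from every zero of $T$. Therefore $h\ge cv^M$. Together with (12), this proves the lemma for $K=2M$.

*Step 3: the case $K=2M-1$.* Suppose that $D>h^2/2$ along a sequence with $\delta\to0$. By (12), $h=o(v^{M-1/2})$. Since $h\ge cv^M$, we also have $v\to0$.

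Apply (13) to $\sin^jx$ for $0\le j\le2M-1$. The corresponding moments of $\sin x/\sqrt{v'}$ under $\nu$ converge to those of $Z$. These moments determine an $M$-point measure, and they do so continuously near $\gamma_M$, whose $M\times M$ Hankel matrix is nonsingular. The atoms and weights therefore converge to those of $\gamma_M$.

Since $h\to0$, the measure $\nu$ concentrates at zero, so every $x_i\to0$. Thus $(\theta_i/\sqrt v,w_i)$ converges to the atoms and weights of $\gamma_M$. By (11),
$$
D=-(\delta^2v)^K\Big\{\frac{K!}{(2K)!}\,b_{2K}(\gamma_M)+o(1)\Big\}<0,
$$
a contradiction. ∎

**Lemma 6.** There is an $\overline M$ such that the following hold if $2\le M\le4$ or $M\ge\overline M$.

(a) $b_{4M-2}(\gamma_M)$ has the sign $(-1)^M$.

(b) For each $2\le k\le2M-2$, some law $\nu$ with at most $M$ atoms has $b_1(\nu)=\cdots=b_k(\nu)=0$ and $b_{2k}(\nu)<0$. If $M$ is odd, this also holds for $k=2M-1$.

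*Proof.* For $k\le M$, use $\gamma_k$. For $k=2M-1$, use $\gamma_M$ and (a).

The moments of $\gamma_{J,\tau}$ obey the linear recurrence whose characteristic polynomial is $H_J-\tau H_{J-1}$. Direct calculation gives
$$
b_6(\gamma_2)=16,\qquad b_8(\gamma_{3,2})=-38,\qquad b_{10}(\gamma_3)=-1134,
$$
$$
b_{12}(\gamma_4)=-10368,\qquad b_{14}(\gamma_4)=172800 .
$$
This settles $M\le4$.

Now let $J\to\infty$, let $r=4J+O(1)$ be even, and let $\tau=\sqrt J\tan\varphi$ with $\tan\varphi\in\{0,\sqrt2\}$. We claim that
$$
b_r(\gamma_{J,\tau})/H_r(0)\to(-1)^{J+1}\sqrt2\cos2\varphi. \tag{14}
$$

On compact sets, $H_j(x)e^{-x^2/4}=a_j\{\cos(\sqrt j\,x-j\pi/2)+o(1)\}$, with $a_j/a_{j-1}\sim\sqrt j$ (Szegő, 1975, Section 8.22). At bounded nodes of $\gamma_{J,\tau}$, we therefore have $\cos(\sqrt Jx-J\pi/2-\varphi)\to0$. Doubling the angle gives
$$
H_r(x)/H_r(0)=e^{x^2/4}\{(-1)^{J+1}\cos2\varphi+o(1)\}.
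$$
Since $\gamma_{J,\tau}\Rightarrow N(0,1)$ and $\mathbb Ee^{Z^2/4}=\sqrt2$, only uniform integrability remains to be checked.

The nodes are eigenvalues of the Hermite Jacobi matrix with last diagonal entry $\tau$, so they satisfy $x^2\le6J$. Markov's inequality with the moment of order $2\min\{\lfloor x^2/2\rfloor,J-1\}$ then gives $\gamma_{J,\tau}\{|y|\ge x\}\le Ce^{-x^2/3}$.

The function $\psi:=H_re^{-x^2/4}$ solves $\psi''+(r+1/2-x^2/4)\psi=0$. Hence $\psi'^2+(r+1/2-x^2/4)\psi^2$ decreases for $x>0$, and $|\psi(x)|\le C|\psi(0)|$ for $x^2\le r$. For larger $x$, Cramér's bound gives $|\psi(x)|\le C\sqrt{r!}\le Cr^{1/4}|\psi(0)|$. Thus $|H_r(x)/H_r(0)|\le C(1+|x|)e^{x^2/4}$, which proves (14).

Taking $J=M$, $r=4M-2$, and $\varphi=0$ gives (a). For $M<k\le2M-2$, take $J=\lceil k/2\rceil+1\le M$ and $r=2k$. The two choices of $\varphi$ give opposite signs in (14), so one of them proves (b). ∎

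#### 6.2.5 The statistic in the homoscedastic normal model

Fix a stable $\beta^0$, and define $e_t$ and $\Delta$ as in the proof of Proposition 3. Let $l_t(\vartheta)$ be the log predictive density given the infinite past, minus $\log\phi(e_t)$. Let $R$ be a stationary law under which the $e_t$ are iid, with a positive continuous density and all moments finite. Put
$$
h^2(\vartheta):=\mathbb E_R\big(e^{l_t/2}-1\big)^2 .
$$

**Lemma 7.** Fix $M$ and $\epsilon$, and let $\mathbb P$ be a regime switching process with normal errors.

(a) There is an integer $N$ such that $h^2\ge c|\Delta|^{N-1}$ for small $\Delta$.

(b) Suppose that $\mathbb El_t<0$ for $\Delta\ne0$ and that $\mathbb El_t\le-h^2/2$ for small $\Delta$. Then $LR_n(1,M)=O_p(1)$ for every $B>\max\{1,|\beta^0|\}$.

(c) Let $e_t\sim N(0,1)$ under $R$. There are $N'$ and $C$, not depending on $\mathbb P$, with the following property. If the joint moments of $\mathbb P$ and $R$ agree up to degree $N'$, then $|\mathbb El_t-\mathbb E_Rl_t|\le C|\Delta|^N$ for small $\Delta$. If the hypothesis of (b) also holds, the bounded Lipschitz distance between the two laws of $LR_n(1,M)$ tends to zero.

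*Proof.* (a) Let $q=\sum_iw_i\phi_{\theta_i,\sigma}$ with all $w_i\ge\epsilon$. The function $\int_{-1}^1(\sqrt{q/\phi}-1)^2$ is analytic in $(w,\theta,\sigma)$ and vanishes only where $\theta=0$ and $\sigma=1$. By the Łojasiewicz inequality, it is locally bounded below by a multiple of a power of $|\theta|+|\sigma-1|$.

For the predictive density, $\theta_i=\mu_i+(\beta-\beta^0)'\overline{\mathbf Y}_{t-1}$. Hence $|\theta|+|\sigma-1|$ is comparable to $|\Delta|$ with probability bounded away from zero. This proves (a).

(b) Let $T_t$ be the Taylor polynomial of $l_t$ in $\Delta$ of degree $N-1$. By Lemma 3,
$$
|l_t-T_t|\le C|\Delta|^N\sum_j\rho_1^j(1+|Y_{t-j}|)^C. \tag{15}
$$
Moreover, $T_t$ is a polynomial of bounded degree in $(Y_t,Y_{t-1},\ldots)$. Its coefficients are holomorphic in $\vartheta$ on a fixed complex neighborhood of $\{\Delta=0\}$. They decay exponentially in the largest lag involved.

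Substitute the moving average representation of $Y$ in terms of $e$. Then expand in products $\Phi_{mt}$ of the $R$-orthonormal polynomials of $e_t,e_{t-1},\ldots$. This gives
$$
T_t=\sum_ma_m(\vartheta)\Phi_{mt},\qquad|a_m|\le C\rho_2^{d(m)},
$$
where $\rho_2<1$ and $d(m)$ is the largest lag in $\Phi_{mt}$. The number of indices with $d(m)=d$ is polynomial in $d$.

We use the following form of Cartan's theorem (Gunning and Rossi, 1965, Section II.D). Given holomorphic functions $a_m$ on a common neighborhood of a point, there are a finite subfamily $g$ and a smaller neighborhood on which $|a_m|\le C|g|\sup|a_m|$ for all $m$. Finite generation plays a similar role in Watanabe (2009).

For each fixed $m$, we have $a_m=\mathbb E_R[T_t\Phi_{mt}]$. Use $|l_t|\le C|e^{l_t/2}-1|+|l_t|^N$, together with (15) and the fact that all $L^r$ norms of $l_t$ are $O(|\Delta|)$. This gives $|a_m|\le C_m(h+|\Delta|^N)\le C_m'h$. Cartan's theorem and compactness of the set of transition matrices now yield
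$$
|a_m(\vartheta)|\le C\rho_2^{d(m)}h(\vartheta)\qquad\text{for all }m\text{ and small }\Delta. \tag{16}
$$

Put $\nu_{nm}:=n^{-1/2}\sum_t(\Phi_{mt}-\mathbb E\Phi_{mt})$. Under $\mathbb P$, $e_t$ is an exponentially weighted moving average of a geometrically uniformly mixing sequence with all moments. Hence $\mathbb E\nu_{nm}^2\le C(1+d(m))$, and finite collections of the $\nu_{nm}$ are asymptotically normal (Billingsley, 1968, Section 21).

By Lemma 3, starting the filter at time one changes the log-likelihood by $O_p(|\Delta|)$. Thus, uniformly for small $\Delta$,
$$
\ell_n(\vartheta)-\sum_t\log\phi(e_t)=n\,\mathbb El_t+\sqrt n\sum_ma_m\nu_{nm}+O_p\{|\Delta|(1+nh^2)\}. \tag{17}
$$
The uniform law of large numbers gives $\Delta\to_p0$ at the maximizers. By (16), the right side of (17) is then at most $-nh^2/4+O_p(\sqrt n\,h)+o_p(1)$, with probability approaching one. The maximum is nonnegative, so both the maximum and $\sqrt n\,h$ at the maximizer are $O_p(1)$. This proves (b).

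(c) Choose $N'$ large enough to cover $T_t$, the bound in (15), and all products of two $\Phi_{mt}$. The first assertion then follows from (15).

The error from replacing $n\mathbb El_t$ by $n\mathbb E_Rl_t$ is absorbed in the remainder of (17). Restrict attention to $\sqrt n\,h\le A$, a set that contains the maximizers with probability close to one when $A$ is large. There, the maxima over $\Theta_M$ and $\Theta_1$ are, up to $o_p(1)$, the same deterministic functions of $(\nu_{nm})_m$ under both laws.

By (16), these functions are Lipschitz for the norm $\sum_m\rho_2^{d(m)}|\nu_m|$, uniformly in $n$. The vector $(\nu_{nm})_m$ is tight in that norm. Its Gaussian limits under $\mathbb P$ and $R$ have the same covariances, and the result follows. ∎

## References

Amitsur, S. A. and Levitzki, J. (1950), "Minimal Identities for Algebras," *Proceedings of the American Mathematical Society*, 1, 449–463.

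Baum, L. E., Petrie, T., Soules, G., and Weiss, N. (1970), "A Maximization Technique Occurring in the Statistical Analysis of Probabilistic Functions of Markov Chains," *Annals of Mathematical Statistics*, 41, 164–171.

Billingsley, P. (1968), *Convergence of Probability Measures*, Wiley.

Carrasco, M., Hu, L., and Ploberger, W. (2014), "Optimal Test for Markov Switching Parameters," *Econometrica*, 82, 765–784.

Carter, A. V. and Steigerwald, D. G. (2012), "Testing for Regime Switching: A Comment," *Econometrica*, 80, 1809–1812.

Cho, J. S. and White, H. (2007), "Testing for Regime Switching," *Econometrica*, 75, 1671–1720.

Douc, R., Moulines, É., and Rydén, T. (2004), "Asymptotic Properties of the Maximum Likelihood Estimator in Autoregressive Models with Markov Regime," *Annals of Statistics*, 32, 2254–2304.

Farmer, L. E. and Toda, A. A. (2017), "Discretizing Nonlinear, Non-Gaussian Markov Processes with Exact Conditional Moments," *Quantitative Economics*, 8, 651–683.

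Garcia, R. (1998), "Asymptotic Null Distribution of the Likelihood Ratio Test in Markov Switching Models," *International Economic Review*, 39, 763–788.

Gassiat, E. and Boucheron, S. (2003), "Optimal Error Exponents in Hidden Markov Models Order Estimation," *IEEE Transactions on Information Theory*, 49, 964–980.

Grosswald, E. (1976), "The Student t-Distribution of Any Degree of Freedom Is Infinitely Divisible," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 103–109.

Gunning, R. C. and Rossi, H. (1965), *Analytic Functions of Several Complex Variables*, Prentice-Hall.

Halgreen, C. (1979), "Self-Decomposability of the Generalized Inverse Gaussian and Hyperbolic Distributions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 13–17.

Hamilton, J. D. (1989), "A New Approach to the Economic Analysis of Nonstationary Time Series and the Business Cycle," *Econometrica*, 57, 357–384.

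Han, G. and Marcus, B. (2006), "Analyticity of Entropy Rate of Hidden Markov Chains," *IEEE Transactions on Information Theory*, 52, 5251–5266.

Hansen, B. E. (1992), "The Likelihood Ratio Test under Nonstandard Conditions: Testing the Markov Switching Model of GNP," *Journal of Applied Econometrics*, 7, S61–S82.

Kasahara, H. and Shimotsu, K. (2018), "Testing the Number of Regimes in Markov Regime Switching Models," arXiv:1801.06862.

Leroux, B. G. (1992), "Consistent Estimation of a Mixing Distribution," *Annals of Statistics*, 20, 1350–1360.

Lindsay, B. G. (1983), "The Geometry of Mixture Likelihoods: A General Theory," *Annals of Statistics*, 11, 86–94.

Lindsay, B. G. (1989), "Moment Matrices: Applications in Mixtures," *Annals of Statistics*, 17, 722–740.

Qu, Z. and Zhuo, F. (2021), "Likelihood Ratio-Based Tests for Markov Regime Switching," *Review of Economic Studies*, 88, 937–968.

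Rodriguez-Rondon, G. and Dufour, J.-M. (2024), "MSTest: An R-Package for Testing Markov Switching Models," arXiv:2411.08188.

Rydén, T. (1995), "Estimating the Order of Hidden Markov Models," *Statistics*, 26, 345–354.

Sato, K. (1999), *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Teicher, H. (1963), "Identifiability of Finite Mixtures," *Annals of Mathematical Statistics*, 34, 1265–1269.

Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.

Wu, Y. and Yang, P. (2020), "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *Annals of Statistics*, 48, 1981–2007.
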